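# Convergence and universality of EDAs with Mallows models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mallows-EDA optimizes a function on permutations by alternating selection with the estimation of a Mallows model. Its infinite-population dynamics have been described for a few fitness functions. This paper decides which versions of the algorithm converge for all of them. We consider non-elitist algorithms with the Kendall tau distance, any bounded, non-decreasing and non-constant rank weighting, and either the Kemeny or the Borda estimator of the central permutation. Convergence is guaranteed if and only if the Kemeny estimator, with ties resolved in favor of the current center, is combined with selection of truncation type. Every other version is computationally universal: on a specially constructed fitness function, starting from the uniform distribution, its central permutations execute any prescribed program on $n^{\Omega(1)}$ bits. With the Borda estimator, two fitness values suffice, even under truncation or proportional selection. Predicting the central permutation of these versions is PSPACE-hard, and populations of polynomial size follow the program for exponentially many iterations with high probability.

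**Keywords** Estimation of Distribution Algorithms · Mallows Model · Borda Count · Dynamical Systems · Computational Complexity

## 1 Introduction

### 1.1 Context

An Estimation of Distribution Algorithm (EDA) samples solutions from a probabilistic model, selects the better ones and fits a new model to them. For permutation problems, a standard choice is the Mallows model [14], which has a central permutation and a spread parameter. The resulting Mallows-EDA [5] and its extensions [4] have been successful in scheduling.

Two design decisions specify the algorithm. One is the selection operator. The other is the estimator of the central permutation. The maximum likelihood estimator is the Kemeny permutation, which is NP-hard to compute, so implementations commonly use the Borda count instead [4].

### 1.2 Motivation

Unanue, Merino and Lozano [16] modeled the Mallows-EDA as a dynamical system, with Kemeny estimation and 2-tournament selection. For constant, *needle in a haystack* and Mallows fitness functions, they described its limits through fixed points and their attraction. They asked in which scenarios the design of the algorithm guarantees convergence to the optimal model, and they proposed a comparison with finite populations and the Borda count.

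For a general fitness function, a more basic question comes first. Does the algorithm converge at all, and can its behavior be predicted from the function? We show that the answer depends on both design decisions.

### 1.3 Contribution

Table 1 gives the classification for the non-elitist, infinite-population model of Sect. 2.3. Selection is *of truncation type* if it is truncation, possibly mixed with no selection. Tournaments of every size at least two and linear ranking are not of this type. *Universal* means that, for large $n$, the central permutations can be made to execute any program on about $n^{1/24}/2$ bits (Definition 1).

**Table 1** Classification of the Mallows-EDA

| Estimator | Truncation type | Any other rank-based selection |
|---|---|---|
| Kemeny | Always converges (Theorem 1) | Universal with four fitness values (Theorem 3) |
| Borda | Universal with two fitness values (Theorem 2) | Universal with two fitness values (Theorem 2) |

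The upper right entry contains the dynamical system of [16]. The bottom row has a different cause. On a two-valued function, selection only reweights a fixed set of good solutions, and the perpetual motion comes from the estimator. Replacing Kemeny by Borda therefore destroys convergence, and no selection operator in the class restores it.

For the universal versions, it is PSPACE-hard to decide whether one item eventually stays ahead of another in the central permutation. With a population of size $n^{16}$, it is also PSPACE-hard to predict whether an optimum is sampled within a given budget. The fitness functions are constructed for this purpose, and we make no such claim for a particular problem such as flowshop scheduling.

### 1.4 Related work

Convergence results for binary EDAs and for exact models include [9, 18]. Akimoto and Ollivier [1] proved that maximum likelihood updates with truncation selection improve a fitness quantile; see [10, 13] for later developments. Their inequality starts our proof of Theorem 1. The remaining work is to deduce convergence of the distributions when one parameter is discrete.

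Cycles and chaos are known in models of genetic algorithms [17], and universality is known for learning in games [2] and online gradient descent [6]. We know of no published result of this kind for a Mallows-EDA.

Our constructions use two classical ideas. Theorem 2 is inspired by the Kagan–Linnik–Rao theorem [12]: for three or more independent, identically distributed non-Gaussian observations, the residuals carry information about the error of the sample mean. Theorem 3 uses a closed path of local improvements, known in demand theory as a Ville cycle [11].

Section 2 defines the model and Sect. 3 proves convergence. Section 4 develops the construction shared by Sects. 5 and 6, which treat the two estimators. Section 7 derives the consequences, and Sect. 8 concludes.

## 2 EDA based on Mallows models

### 2.1 Notation

We maximize $f:\Sigma_n\to\mathbb R$, where $\Sigma_n$ is the set of permutations of $n$ items. The position of item $a$ in $\pi$ is $\pi(a)$, and $\iota$ is the identity. Except in Sect. 3, $d$ is the Kendall tau distance. We write $I(\pi)=d(\pi,\iota)$. When a pair of items $(a,b)$ is under discussion, $\pi'$ denotes $\pi$ with $a$ and $b$ exchanged.

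### 2.2 Mallows model

The model $\mathrm{MM}(\sigma,\theta)$ gives $\pi$ probability proportional to $q^{d(\pi,\sigma)}$, where $q=e^{-\theta}$ and $\theta\in[0,\infty]$. The mean distance to $\sigma$, denoted by $\mu(\theta)$, is strictly decreasing.

Let $V_a$ count the items behind $a$ in $\sigma$ and ahead of $a$ in $\pi$. Let $V'_a$ count the items ahead of $a$ in $\sigma$ and behind $a$ in $\pi$. Each of the families $(V_a)$ and $(V'_a)$ determines $\pi$ and consists of independent truncated geometric variables with ratio $q$ [7]. Moreover,

$$d(\pi,\sigma)=\sum_aV_a=\sum_aV'_a,\qquad \pi(a)-\sigma(a)=V_a-V'_a. \tag{1}$$

Hence $P(|\pi(a)-\sigma(a)|\ge t)\le2q^t$, as in [3].

If $a$ precedes $b$ in both $\pi$ and $\sigma$, then

$$d(\pi',\sigma)\ge d(\pi,\sigma)+1, \tag{2}$$

with equality when $a$ and $b$ are consecutive in $\sigma$. In particular, disjoint pairs of consecutive items are inverted independently, each with probability $q/(1+q)$.

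### 2.3 Mathematical modeling

A *rank-based selection* is given by a non-decreasing function $w:[0,1]\to[0,\infty)$ that has integral 1 and is not almost everywhere constant. Put $W(x)=\int_0^xw$. Selection transforms $P$ into

$$P^S(\pi)=P(\pi)\,\frac{W(B)-W(A)}{B-A},\qquad A=P(f<f(\pi)),\quad B=P(f\le f(\pi)). \tag{3}$$

The choice $w(x)=2x$ is the 2-tournament of [16]. The selection is *of truncation type* if, almost everywhere,

$$w=1-\beta+\frac\beta\tau\,1_{(1-\tau,1]},\qquad 0<\tau<1,\quad 0<\beta\le1 .$$

Equivalently, $w$ takes exactly two values at its continuity points in $(0,1)$.

From $P_t=\mathrm{MM}(\sigma_t,\theta_t)$, the next center $\sigma_{t+1}$ is chosen by one of two estimators.

- The *Kemeny estimator* minimizes $E_{P_t^S}\,d(\cdot,\sigma)$ over $\sigma$. It keeps $\sigma_t$ if $\sigma_t$ is a minimizer.
- The *Borda estimator* sorts the items by their *scores* $E_{P_t^S}\,\pi(a)$.

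Other ties are resolved arbitrarily. Then $\theta_{t+1}$ solves $\mu(\theta_{t+1})=E_{P^S_t}\,d(\cdot,\sigma_{t+1})$, with $\theta_{t+1}=0$ if the right-hand side exceeds $\mu(0)$. The uniform distribution is written as $\mathrm{MM}(\iota,0)$.

With the Kendall distance, learning depends only on the probabilities that one item precedes another. We call a run *accurate* if each learning step is applied to a distribution in which these probabilities are within $n^{-7}$ of those of $P_t^S$. The exact run is accurate.

## 3 Limiting behavior for Kemeny estimation with truncation

This section proves the positive entry of Table 1, for all distance-based exponential models.

**Theorem 1** *Let $d$ be any right-invariant distance on $\Sigma_n$. With the Kemeny estimator and selection of truncation type, $(P_t)$ converges for every $f$ and every initial Mallows distribution.*

**Proof** A degenerate distribution is a fixed point, so assume that every $\theta_t$ is finite. Let $y_t$ be the largest fitness value with $P_t(f\ge y_t)\ge\tau$. Choose $\lambda_t\in(0,1]$ so that $s_t=1_{f>y_t}+\lambda_t1_{f=y_t}$ has mean $\tau$ under $P_t$. Then $P^S_t=(1-\beta)P_t+\beta s_tP_t/\tau$.

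Let $g_t=E_{P_t^S}\log(P_{t+1}/P_t)$. We have

$$\mathrm{KL}\big(\mathrm{MM}(\iota,\theta_{t+1})\,\|\,\mathrm{MM}(\iota,\theta_t)\big)\le g_t\le\beta\log\big(E_{P_{t+1}}s_t/\tau\big). \tag{4}$$

For the left inequality, update the center first, which does not lower the likelihood. Updating the spread then gains exactly the stated divergence, by moment matching. The right inequality is Jensen's inequality applied to the two parts of $P_t^S$, as in [1].

Thus $E_{P_{t+1}}s_t\ge\tau$. It follows that $y_{t+1}\ge y_t$, and that $\lambda_{t+1}\le\lambda_t$ in case of equality. Eventually $y_t=y$ is constant and $\lambda_t$ decreases to some $\lambda\ge0$. Put $s=1_{f>y}+\lambda1_{f=y}$. Since $E_{P_{t+1}}s_t-\tau\le\lambda_t-\lambda_{t+1}$, we get $g_t\to0$.

*The spread converges.* Put $q_t=e^{-\theta_t}$. The mass of the center is continuous and strictly monotone in $q\in[0,1]$, so (4) and Pinsker's inequality give $q_{t+1}-q_t\to0$. The limit points of $q_t$ therefore form an interval. Each of them solves $J_\sigma(q)=\tau$ for some center $\sigma$ visited infinitely often, where $J_\sigma(q)=E_{\mathrm{MM}(\sigma,-\log q)}s$.

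If the interval is not a point, analyticity gives $J_\sigma\equiv\tau$ for one such $\sigma$. At a late visit to $\sigma$ we then have $\lambda_t=\lambda$. From that time on $g_t=0$ and $q_t$ is constant, a contradiction. Hence $q_t\to q$.

*The distribution converges.* If $q=1$, the limit is uniform. If $q=0$, then $P_t^S(\sigma_t)\to1$, so the center is eventually constant.

Suppose that $0<q<1$ and that a transition from $\sigma$ to $\tilde\sigma\ne\sigma$ occurs infinitely often. Write $d=d(\pi,\sigma)$ and $\tilde d=d(\pi,\tilde\sigma)$. At late occurrences, $E_{P_t^S}(d-\tilde d)>0$ by the tie rule, while $E_{P_t}(d-\tilde d)\le0$ by Gibbs' inequality. Therefore

$$\sum_\pi s_t(\pi)\,q_t^{d}\,(d-\tilde d)>0. \tag{5}$$

By convexity, $q^{\tilde d}-q^d\ge\log(1/q)\,q^d(d-\tilde d)$, strictly if $d\ne\tilde d$. Define $A(\sigma)=\sum_\pi s(\pi)q^{d(\pi,\sigma)}$ and $B(\sigma)=\sum_{f(\pi)=y}q^{d(\pi,\sigma)}$.

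If $d\neq\tilde d$ somewhere on the support of $s$, the limit of (5) gives $A(\tilde\sigma)>A(\sigma)$. Otherwise $A(\tilde\sigma)=A(\sigma)$, and (5) forces $\lambda=0$ and $d\ne\tilde d$ somewhere on $\{f=y\}$. Dividing (5) by $\lambda_t$ and taking the limit then gives $B(\tilde\sigma)>B(\sigma)$.

So $(A,B)$ increases lexicographically along every transition that occurs infinitely often. These transitions cannot form a cycle, and the center is eventually constant. □

## 4 Fitness functions that encode a program

This section defines universality and reduces it to three conditions on a single iteration. The construction holds the spread near a chosen value, keeps almost all items in order, and stores the memory of a program in the positions of a few *markers*.

A *program* is a map $N:\{0,1\}^k\to\{1,\dots,k\}$. Its *orbit* starts at $x_0=0$, and $x_{s+1}$ is $x_s$ with bit $N(x_s)$ flipped. Put $K=\lfloor n^{1/24}\rfloor$.

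**Definition 1** An EDA is *universal with $\ell+1$ values* if the following holds for all large $n$, all $k\le K/2$ and all programs $N$. There are a function $f:\Sigma_n\to\{1,\dots,\ell+1\}$ and $k$ pairs of items, computable in polynomial time with $N$ as an oracle, such that in every accurate run from the uniform distribution:

1. the $k$-bit words that record the orders of these pairs in $\sigma_0,\sigma_1,\dots$ are $x_0,x_1,\dots$, each lasting between 1 and $n^7$ iterations;
2. $K^{-7}/2\le\theta_t\le2K^{-7}$ for all large $t$.

### 4.1 Definition of the fitness function

Set

$$R=K^8,\qquad L=K^{11},\qquad \Delta=\lfloor K^{19.5}\rfloor,\qquad I^*=nK^7 .$$

Implied constants depend only on $w$. A quantity is *negligible* if it is $e^{-\Omega(K)}$.

There are $K$ or $3K$ markers. Marker $i$ is the item $10iL-2L$, and its coordinate is $X_i(\pi)=\pi(10iL-2L)-10iL$. Put $z=(X_1,\dots,X_K)/L$, and let $v(z)$ be the word with bits $1_{z_i\ge0}$.

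A center $\sigma$ is *admissible* if its non-markers are in increasing order and $|X_i(\sigma)|\le3L$ for all $i$. In that case $|I-d(\cdot,\sigma)|\le d(\sigma,\iota)\le15KL$, and bit $i$ of $v(z(\sigma))$ records the order of marker $i$ and item $10iL$.

Divide the last $4K^2$ items into $K$ groups of $K$ quadruples, each made of two pairs of consecutive items. For each group, take the parity of the number of quadruples whose first pair is inverted in $\pi$. These $K$ parities are the binary digits of a number $\xi(\pi)\in[0,1)$.

Let $\mathcal S=\{u:0<u_1<\dots<u_\ell<1\}$ and $\mathbf 1=(1,\dots,1)$. Sections 5 and 6 will choose a constant $\rho>0$, a point $U^\circ$ and a function $\Phi(X)$. The point and the values of $\Phi$ lie in a fixed compact convex set $\mathcal C$ with $\mathcal C-[0,\rho]\mathbf 1\subset\mathcal S$.

Let $\gamma$ equal 1 up to $I^*+\Delta$, equal 0 from $I^*+2\Delta$ on, and be linear in between. Let $r(x)=\Delta/(\Delta+|x-I^*|)$. Define

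$$U=U^\circ+\gamma(I)\big(\Phi(X)-U^\circ\big)-\rho\,r(I)\mathbf 1,\qquad f=1+\#\{i:\xi\ge U_i\}. \tag{6}$$

### 4.2 The effect of selection

In this subsection $P=\mathrm{MM}(\sigma,\theta)$, with $\sigma$ admissible and $\theta\le1$. For $u\in\mathcal S$, put $u_0=0$ and $u_{\ell+1}=1$. Let $\bar w_i(u)$ be the average of $w$ on $[u_{i-1},u_i]$, and let $c_i=\bar w_{i+1}-\bar w_i$. Taking $u_i=P(f\le i)$, define

$$h(\pi)=\bar w_{\ell+1}(u)-c(u)\cdot U(\pi),\qquad Q=hP .$$

**Lemma 1** *Up to negligible errors, $u=E_PU$, and $Q$ and $P^S$ give the same mass to each event "$a$ precedes $b$". Both $h$ and $c(u)\cdot\mathbf 1$ lie between positive constants.*

**Proof** We use von Neumann's method of extracting fair bits. Fix $a,b$. Outside a negligible event, each group contains a quadruple that avoids $a,b$ and has exactly one inverted pair. Exchange the items within both pairs of the first such quadruple in a group. This involution preserves $P$, $I$, $X$ and the order of $a,b$, and it flips one digit of $\xi$.

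The $K$ involutions commute, so $\xi$ is uniform on its $2^K$ values on each of their orbits. Thus $1_{f\le i}$ can be replaced by $U_i$, with negligible error, in the expectations concerned. The first claim follows because (3) multiplies $P$ by $\bar w_{\ell+1}-\sum_ic_i1_{f\le i}$.

Finally, $h=\sum_i\bar w_i(U_i-U_{i-1})$ lies between $1-U_\ell$ and $w(1)$. Also $c\cdot\mathbf 1=\bar w_{\ell+1}-\bar w_1$ is positive and continuous on $\mathcal S$. □

The next lemma is a quantitative form of the exchange argument in [16, Lemma 4].

**Lemma 2** *Let $a$ precede $b$ in $\sigma$, and let $A=\{\pi:\pi(a)<\pi(b)\}$. Suppose that $Q(\pi')\le(1-n^{-4})Q(\pi)$ for all $\pi\in A$ outside a set of negligible probability. Then, in an accurate run with either estimator, $a$ precedes $b$ in the next center.*

**Proof** By (2), $P(\pi')\le P(\pi)$ on $A$, so $P(A)\ge1/2$. Hence every $D:A\to[1,n^2]$ satisfies

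$$\sum_{\pi\in A}\big(Q(\pi)-Q(\pi')\big)D(\pi)=\Omega(n^{-4}).$$

For $D=\pi(b)-\pi(a)$, the sum is the score of $b$ minus that of $a$. If a candidate center $\eta$ puts $b$ before $a$, take $D=d(\pi,\eta)-d(\pi,\eta')$, which is at least 1 by (2). The sum is then the Kemeny cost of $\eta$ minus that of $\eta'$. Passing from $Q$ to the distribution used for learning changes these differences by $O(n^{-5})$. □

### 4.3 Control of the spread parameter

Write $\mu=\mu(\theta)$, and let $\mu^+$ be its next value. Suppose that $|\mu-I^*|\le3\Delta$. The representation (1) gives $\theta=(1+o(1))K^{-7}$ and $\operatorname{Var}d(\cdot,\sigma)=(1+o(1))K^{38}$.

Call $\pi$ *typical* if every item is displaced from $\sigma$ by less than $R$ and $|d(\pi,\sigma)-\mu|\le\Delta/10$. By (1) and Bernstein's inequality, atypical permutations have negligible probability.

**Lemma 3** *The following hold in an accurate run.*

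1. *If $\sigma=\iota$ and $\mu>I^*+3\Delta$, the center stays at $\iota$ and $I^*+\Delta\le\mu^+\le\mu-n^{-4}$.*
2. *If $\sigma$ is admissible and $|\mu-I^*|\le3\Delta$, the non-markers stay in order, and so does every pair at distance at least $2R$ in $\sigma$. In particular, each marker moves by at most $2R$.*
3. *Suppose, in addition to the hypotheses of part 2, that $U+\rho r(I)\mathbf 1$ varies by $O(1/K)$ over the typical permutations. Then $|\mu^+-\mu|=O(\Delta/K)$. If $|\mu-I^*|\ge\Delta/4$, then $\mu$ moves toward $I^*$ by $\Omega(\Delta/K)$.*

**Proof** We use the identity $\operatorname{Cov}(g(Y),Y)=\frac12E[(g(Y)-g(\tilde Y))(Y-\tilde Y)]$, where $\tilde Y$ is an independent copy of $Y$.

*Part 1.* The distance to the center decreases stochastically with $\theta$, so $I\ge I^*+2\Delta$ outside a negligible event. In that range $h$ depends only on $I$ and has slope $-\Omega(\Delta n^{-4})$. By (2), Lemma 2 applies to all pairs. Furthermore,

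$$\mu^+=E_QI+O(n^{-5})=\mu+\operatorname{Cov}(h,I)+O(n^{-5}).$$

The first expression gives the lower bound. The second gives the upper bound, since $\operatorname{Var}I=\Omega(1)$.

*Part 2.* Let $a$ precede $b$ in both $\sigma$ and $\pi$, and put $D=d(\pi',\sigma)-d(\pi,\sigma)\ge1$. The exchange changes $I$ by at most $D+30KL$. At fixed $X$, the resulting change in $h$ is

$$O(KL/\Delta)\,D=o(\theta)\,D. \tag{7}$$

Exchanging two non-markers leaves $X$ unchanged, so $Q(\pi')\le e^{-\theta/2}Q(\pi)$ and Lemma 2 applies.

A pair at distance at least $2R$ is inverted with negligible probability. For such a pair, the set of $\pi\in A$ with $Q(\pi')>Q(\pi)/2$ is negligible, and Lemma 2 applies again.

*Part 3.* Write $d=d(\cdot,\sigma)$. By part 2, the center moves by distance $O(KR)$. The hypothesis and the Cauchy–Schwarz inequality give

$$\mu^+-\mu=\operatorname{Cov}(h,d)+O(KR)=\rho\,(c\cdot\mathbf 1)\operatorname{Cov}(r(d),d)+O(K^{18}).$$

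The function $r$ is $1/\Delta$-Lipschitz. If $|\mu-I^*|\ge\Delta/4$, it increases toward $I^*$ with slope at least $1/(25\Delta)$ throughout the typical range of $d$. Both claims follow from $\operatorname{Var}(d)/\Delta=\Theta(K^{18.5})=\Theta(\Delta/K)$. □

### 4.4 Control of the markers

We first add a clock to the program. The remaining $K-k$ bits hold a counter that cycles through the $2(K-k)$ words

$$0\cdots0,\quad 10\cdots0,\quad\dots,\quad1\cdots1,\quad01\cdots1,\quad\dots,\quad0\cdots01 .$$

The extended program $\hat N$ takes a step of $N$ if the whole $K$-bit word has even parity, and advances the counter otherwise. Let $v_0,v_1,\dots$ be its orbit and $j_s=\hat N(v_s)$. Then $j_{s+1}\ne j_s$.

Let $\chi(v)$ be twice the index of the counter plus the parity of $v$. Then $\chi(v_s)\equiv s\pmod m$, where $m=4(K-k)$. On words with an invalid counter, define $\hat N$ and $\chi$ arbitrarily.

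For a given $s$, the *depth* $y_i$ of a point $z$ is $z_i$ if bit $i$ of $v_s$ is 1, and $-z_i$ otherwise. The point is *in stage $s$* if

$$0.9\le y_i\le2.2\quad(i\ne j_s),\qquad -0.9<y_{j_s}\le2.2 .$$

The *prescribed moves* at such a point are:

- (a) decrease $y_i$ if $y_i\ge2.1$;
- (b) increase $y_i$ if $i\ne j_s$ and $y_i\le1.9$;
- (c) decrease $y_{j_s}$ if $y_{j_s}\le0.4$, or if $y_i\ge1.1$ for all $i\ne j_s$.

These directions can be computed without knowing $s$. Put $j(z)=\hat N(v(z))$. Let $T(z)=4$ if $|z_i|\ge1$ for all $i\ne j(z)$, and $T(z)=1/2$ otherwise. Let $e_i(z)\in\{-1,1\}$ point toward zero if $|z_i|>2$, or if $i=j(z)$ and $|z_i|<T(z)$. In all other cases it points away from zero. Here $z_i=0$ counts as positive.

**Lemma 4** *In the open cube of radius $1/10$ around a point in stage $s$, we have $v(z)\in\{v_s,v_{s+1}\}$, and $T(z)=1/2$ wherever $v(z)=v_{s+1}$. If a move of coordinate $i$ is prescribed at the point, then $e_i$ has its direction throughout the cube.*

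**Proof** In the cube, $y_i>0.8$ for $i\ne j_s$, and $y_{j_s}>-1$. So only bit $j_s$ can differ from $v_s$. If it differs, then $|z_{j_s}|<1$ and $j_s\ne j_{s+1}$, which gives $T=1/2$.

In case (a), $|z_i|>2$ throughout the cube. In case (b), $0.8<|z_i|<2$, and $i=j(z)$ is possible only where $T=1/2$. In case (c), $|z_{j_s}|<T(z)$ wherever $v(z)=v_s$, and $e_{j_s}$ points away from zero wherever $v(z)=v_{s+1}$. □

Call an iteration *regular* if $\sigma$ is admissible, $z(\sigma)$ is in some stage, and one of the following holds:

- *Transition:* $I^*+\Delta/2<\mu\le I^*+3\Delta$ and $\|z(\sigma)-z(\iota)\|_\infty\le1/10$.
- *Steady regime:* $|\mu-I^*|\le\Delta/2$. Here $\gamma(I)=1$ for all typical permutations.

By Lemma 3(1), a run first has an initial phase of at most $n^6$ iterations with center $\iota$, and then a regular iteration.

**Lemma 5** *The two conclusions of Definition 1 hold provided that, for as long as the iterations after the initial phase remain regular:*

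- *(C1) $U+\rho r(I)\mathbf 1$ varies by $O(1/K)$ over the typical permutations;*
- *(C2) the next center is admissible;*
- *(C3) in the steady regime, every prescribed move is made by at least one position.*

**Proof** By Lemma 3(3), the transition lasts $O(K)$ iterations. During it each marker moves by $O(KR)=o(L)$, so these iterations are regular and $z$ stays in stage 0. Afterwards, the same lemma preserves $|\mu-I^*|\le\Delta/2$.

Each depth changes by at most $2R/L=o(1)$ per iteration. Rules (a) and (b) therefore preserve stage $s$ until $y_{j_s}\le-0.9$, at which time the point is in stage $s+1$. Within $L$ iterations, unless the stage has already ended, all other depths reach $1.1$ and remain at least $1.1$. Rule (c) then ends the stage within $4L$ more iterations. It also ensures that bit $j_s$ changes only once during the stage.

By induction, all later iterations are regular and the words follow the orbit. □

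## 5 Limiting behavior for Borda estimation

In this section each bit is carried by three markers. The fitness function rewards them for staying aligned and for having residuals skewed in a chosen direction. For a fixed direction, these rewards are invariant under a common translation of the three markers, and yet the Borda estimator translates them.

**Theorem 2** *With the Borda estimator and any rank-based selection, the Mallows-EDA is universal with two values.*

Call an item $a$ *interior* if $L\le\sigma(a)\le n-L$. The following lemma is proved in Appendix A.

**Lemma 6** *Let $\theta=(1+o(1))K^{-7}$.*

1. *Up to negligible total variation, the displacements $\pi(a)-\sigma(a)$ of interior items at mutual distances at least $L$ are independent copies of a symmetric variable $\varepsilon$ with $P(|\varepsilon|\ge t)\le2q^t$. Its second and fourth cumulants are positive, with $\kappa_2=\Theta(K^{14})$ and $\kappa_4=\Theta(K^{28})$.*
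2. *Let $a$ be interior and $b\ne a$. Resampling $V_b$, with the rest of its family fixed, changes $\pi(a)$ by at most 3 in expected absolute value. The same holds for $V'_b$.*

**Proof of Theorem 2** Take $\ell=1$, $U^\circ=1/2$, $\rho=1/4$ and $3K$ markers. Triple $j$ consists of markers $j$, $K+j$ and $2K+j$. Let $\bar X_j$ be the mean of their coordinates, and put $S_{p,j}=\sum_i(X_i-\bar X_j)^p$, summed over the triple.

Let $F_j(z)$ be the average of $e_j(z+\zeta\mathbf 1/L)$ over $\zeta=1,\dots,\lfloor L/20\rfloor$. By Lemma 4, $F_j$ equals the prescribed direction $\pm1$ whenever there is one. The function $e_j$ depends only on how the coordinates compare with $0,\pm\frac12,\pm1,\pm2$. Counting the values of $\zeta$ at which a comparison changes gives

$$|F_j(z)-F_j(\tilde z)|=O(KR/L)=O(K^{-2})\qquad\text{if }\|z-\tilde z\|_\infty\le R/L. \tag{8}$$

Define

$$H(X)=\frac1{K^2}\sum_{j=1}^K\left(F_j(z)\frac{S_{3,j}}{R^3}-\frac{S_{2,j}}{R^2}\right),$$

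and let $\Phi$ be $1/2-H$ clipped to $[1/3,2/3]$. Then $f$ is computable in polynomial time.

For marker $i$ in triple $j$, put $\delta_i=X_i(\sigma)-\bar X_j(\sigma)$. We prove (C1)–(C3) together with the invariant

$$|\delta_i|\le K^{5.5}\qquad\text{for all }i. \tag{9}$$

It holds at $\iota$, and its preservation implies (C2). Under (9), $H=O(1/K)$ on typical permutations. So clipping is inactive there, (C1) holds, and

$$h=\text{constant}+c(u)\big(\gamma(I)H+\rho\,r(I)\big).$$

The displacement tails also give $\|S_{p,j}\|_2=O(K^{7p})$ for $p=2,3$, and hence $\|H\|_2=O(K^{-3})$.

*Scores.* By Lemma 6(1), an interior item $b$ has score

$$\sigma(b)+\operatorname{Cov}(h,\pi(b))+o(1).$$

The standard deviation of $\pi(b)$ is $O(K^7)$. If $\tilde\pi$ results from resampling $V_b$, then every polynomially bounded $g$ satisfies

$$|\operatorname{Cov}(g,V_b)|=\big|E[(g(\pi)-g(\tilde\pi))V_b]\big|\le R\,E|g(\pi)-g(\tilde\pi)|+o(1). \tag{10}$$

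The same holds for $V_b'$, so (1) and (10) bound covariances with $\pi(b)$.

The term $r(I)$ contributes $o(1)$ to the score. Indeed, replacing $I$ by $d(\cdot,\sigma)$ costs $O(K^7KL/\Delta)$, and (10) bounds the remaining covariance by $O(R^2/\Delta)+o(1)$.

*Transition.* By Cauchy–Schwarz, every interior item $b$ has score $\sigma(b)+O(K^4)$. By Lemma 3(2), a marker can pass only interior non-markers. It therefore moves by $O(K^4)$ per iteration, and by $O(K^5)$ during the whole transition. This preserves (9).

*Steady regime.* Let $H_\sigma$ be $H$ with each $F_j(z)$ replaced by the constant $F_j=F_j(z(\sigma))$. By (8), $\|H-H_\sigma\|_2=O(K^{-6})$, so this replacement changes scores by $O(K)$.

On the typical range, $H_\sigma$ is $O(K^{-2}R^{-1})$-Lipschitz in each of its $3K$ variables. For a non-marker $b$, Lemma 6(2) and (10) give $\operatorname{Cov}(H_\sigma,\pi(b))=o(1)$. Interior non-markers thus have scores $\sigma(b)+O(K)$. Consequently, the new position of a marker is its score plus $O(K)$.

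To compute that score, Lemma 6(1) lets us take $X_i=X_i(\sigma)+\varepsilon_i$ with independent $\varepsilon_i$. For a polynomial $g$ of degree at most three, checking monomials gives

$$\operatorname{Cov}(g,X_i)=\kappa_2\,E\,\partial_ig+\frac{\kappa_4}6\,\partial_i^3g .$$

For $i$ in triple $j$,

$$\partial_iS_{2,j}=2(X_i-\bar X_j),\qquad \partial_iS_{3,j}=3(X_i-\bar X_j)^2-S_{2,j},\qquad \partial_i^3S_{3,j}=\tfrac43 .$$

Therefore, with the sum taken over the triple,

$$\operatorname{Cov}(S_{2,j},X_i)=2\kappa_2\delta_i,\qquad \operatorname{Cov}(S_{3,j},X_i)=\tfrac29\kappa_4+\kappa_2\Big(3\delta_i^2-\sum_{i'}\delta_{i'}^2\Big).$$

By (9), the terms quadratic in $\delta$ contribute $O(1/K)$ to the score. Marker $i$ thus moves by

$$\Lambda F_j-\lambda\delta_i+O(K),\qquad \Lambda=\frac{2c(u)\kappa_4}{9K^2R^3}=\Theta(K^2),\qquad \lambda=\frac{2c(u)\kappa_2}{K^2R^2}=\Theta(K^{-4}).$$

The new offset is $(1-\lambda)\delta_i+O(K)$, which satisfies (9). The move equals $\Lambda F_j+O(K^{1.5})$, which proves (C3). Lemma 5 completes the proof. □

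**Remark 1** The proof uses only that selection multiplies the two fitness classes by factors $0\le\bar w_1(u)<\bar w_2(u)$ that are locally Lipschitz in $u\in(0,1)$. Theorem 2 therefore also holds for proportional selection and for Boltzmann selection at a fixed temperature.

## 6 Limiting behavior for Kemeny estimation without truncation

With maximum likelihood estimation, the motion comes from selection. Under 2-tournament selection, distributions of fitness values compare like dice, and this comparison is not transitive. For example, each of the dice $(3,3,3,3,3)$, $(2,2,2,4,4)$, $(1,1,4,4,4)$ beats the next one cyclically.

**Theorem 3** *With the Kemeny estimator and any rank-based selection that is not of truncation type, the Mallows-EDA is universal with four values.*

Appendix B shows that every such selection has a cycle of this kind.

**Lemma 7** *Let $\ell=3$, and suppose that $w$ is not of truncation type. There are a piecewise linear closed curve $\Gamma:\mathbb R/\mathbb Z\to\mathcal S$ with rational data and an arbitrarily small rational $\rho>0$ such that*

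$$-c(u)\cdot\Gamma'(\alpha)\ge\rho$$

*whenever $\Gamma'(\alpha)$ exists and $\|u-\Gamma(\alpha)\|_\infty\le2\rho$.*

**Proof of Theorem 3** Use $K$ markers and $U^\circ=\Gamma(0)$, with $\rho$ small enough for the convex hull of the curve to serve as $\mathcal C$. Define

$$\psi(z)=\sum_{i=1}^K\max\big\{0,\,2-\big||z_i|-2\big|\big\}+2\max\{0,\,T(z)-|z_{j(z)}|\},$$

$$\Phi(X)=\Gamma\left(\frac{\chi(v(z))+\psi(z)/(6K)}m\right).$$

Then $0\le\psi\le3K$, and $f$ is computable in polynomial time. Lemma 3(2) gives (C2).

In the cube of Lemma 4 around $z(\sigma)$,

$$\Phi=\Gamma\big((s+G)/m\big),\qquad G=1_{v(z)=v_{s+1}}+\psi/(6K)\in[0,3/2].$$

So $\Phi$ stays on an arc of length $O(1/K)$. During the transition this arc starts at $U^\circ$, and in the steady regime $\gamma(I)=1$ on typical permutations. This gives (C1).

On each linear piece within the cube, $\partial_i\psi$ has sign $e_i$ and absolute value at least 1. Along a prescribed direction, $G$ can jump in only two ways: $T$ rises from $1/2$ to 4 in case (b), or $v_s$ changes to $v_{s+1}$ in case (c). Both jumps are upward. Hence $G$ increases at rate at least $1/(6K)$ along every prescribed direction.

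In the steady regime, Lemma 1 places $u$ within $\rho+O(1/K)$ of every point of the arc. By Lemma 7, at a fixed typical value of $I$, moving a marker one position in its prescribed direction increases $h$ by at least

$$\frac{\rho}{6KmL}=\Omega(K^{-13}). \tag{11}$$

Suppose that marker $a$ must move to the right; the other direction is symmetric. Let $b^-$ and $b$ be its left and right neighbors in $\sigma$.

If $b^-$ precedes $a$ in a typical $\pi$, exchanging them moves $a$ to the left. By (7) and (11), $Q(\pi')\le e^{-\theta/2}Q(\pi)$. Lemma 2 keeps $b^-$ ahead of $a$.

If $a$ precedes $b$ in a typical $\pi$, the same estimates give, for the exchange of $a$ and $b$,

$$Q(\pi')-Q(\pi)\ge P(\pi)\Big(\Omega(K^{-13})\big(\pi(b)-\pi(a)\big)-O(K^{-7})\Big).$$

Since $a$ and $b$ are consecutive in $\sigma$, we have $\pi(b)-\pi(a)>V_b-V_a$ whenever $V_a\le V_b$. The event $\{V_a\le K^7,\ V_b\ge2K^7\}$ has probability $\Omega(1)$. Summing the inequality shows that $b$ precedes $a$ with a majority margin $\Omega(K^{-6})$, which survives the errors of an accurate run.

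So $a$ cannot immediately precede $b$ in a Kemeny permutation, since exchanging them would lower the cost. By Lemma 3(2), no item other than $a$ can lie between $b^-$ and $b$ in the new center. Hence $a$ moves behind $b$. This proves (C3), and Lemma 5 applies. □

## 7 Classification, finite populations and prediction

The three theorems give the classification announced in Table 1.

**Theorem 4** *A Mallows-EDA of Sect. 2.3 converges from the uniform distribution for every $n$ and every $f$ if and only if it uses the Kemeny estimator and selection of truncation type. In every other case, for all large $n$, some function with at most four values makes it visit $2^{\Omega(n^{1/24})}$ centers infinitely often.*

**Proof** Theorem 1 gives sufficiency. Otherwise, apply Theorem 2 or 3 to a cyclic Gray code on $\lfloor K/2\rfloor$ bits. Every word recurs infinitely often. The spread stays bounded away from zero, so a limit distribution would have a unique mode and the center would eventually be constant. Thus there is no limit. □

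The algorithm with population size $M$ samples $M$ permutations from $P_t$ and applies (3) to their empirical distribution. It learns either from the result or from $M$ independent draws from it. The second option includes running $M$ tournaments.

**Corollary 1** *In Theorems 2 and 3, let $M\ge n^{16}$. With probability at least $1-2^{-n}$, the central permutations follow the program during the first $2^n$ iterations.*

**Proof** While the run is accurate, $u$ stays in a fixed compact subset of $\mathcal S$, where the $\bar w_i$ are Lipschitz. Apply Hoeffding's inequality to the $O(n^2)$ events that specify a fitness value and the order of a pair, and again to the optional draws. An iteration fails to be accurate with probability $O(n^2)e^{-\Omega(Mn^{-14})}=e^{-\Omega(n^2)}$. A union bound finishes the proof. □

**Corollary 2** *For each algorithm in Theorems 2 and 3, the following problems are PSPACE-hard when $f$ is given by a Boolean circuit.*

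1. *Decide whether a given item precedes another in $\sigma_t$ for all large $t$, in the exact run from the uniform distribution.*
2. *Given a budget $B$ in binary, distinguish whether the algorithm with $M=n^{16}$ samples a global optimum within $B$ iterations with probability at least $2/3$ or at most $1/3$.*

**Proof** Encode the configurations of a polynomial-space machine by words $x$, with initial configuration $0$ and with halting configurations as their own successors. Add a second register $y$, a mode bit, a flag and an idle bit.

In mode 0, the program flips the first bit in which $y$ differs from the successor of $x$. In mode 1, it flips the first bit in which $x$ differs from $y$. If there is no such bit, it flips the mode. As an exception, in mode 0 with $x$ accepting, it sets the flag and then flips the idle bit forever. The flag is eventually 1 if the machine accepts, and always 0 otherwise. This proves part 1.

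For part 2, take $K\ge k^2$ and $B=(2^k+2)n^7$. Give a new highest fitness value to the non-empty set

$$\mathcal O=\{\pi: I(\pi)\le I^*+\Delta,\ X_{\rm flag}(\pi)\ge0\}.$$

The run is unchanged until it samples $\mathcal O$, so Corollary 1 applies up to that time.

If the machine rejects, $P_t(\mathcal O)$ is always negligible: $I$ is too large in the initial phase, and afterwards the flag marker stays at least $0.9L$ to the left of zero. Since $BM=e^{o(K)}$, an optimum is sampled with probability $o(1)$. If the machine accepts, then within $B$ iterations the flag marker is at least $0.9L$ to the right of zero, and $P_t(\mathcal O)=1-o(1)$. □

## 8 Conclusions and future work

Among the Mallows-EDAs considered here, only maximum likelihood estimation with selection of truncation type guarantees convergence. For the other versions, fixed points do not describe the dynamics on general functions. Unless P = PSPACE, no polynomial-time criterion predicts their central permutations. In particular, guarantees proved for the Kemeny estimator cannot be assumed to transfer to Borda implementations.

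The constructions need very large $n$, and their exponents have not been optimized. It remains open whether non-convergence occurs on linear ordering, quadratic assignment or flowshop instances. Elitist variants, and the negative results for other distances, are also open.

## Appendix A

**Proof of Lemma 6** We use the insertion description of the Mallows model. The limiting displacement law is studied in [8], and the continuum limit of the model in [15].

Relabel so that $\sigma=\iota$. Insert the items in increasing order, placing item $i$ ahead of $V'_i$ earlier items, and continue the process beyond $n$. For $i\ge L$, replace $V'_i$ by an untruncated geometric variable. This has negligible total variation cost.

For $i\ge a$, let $Z_i$ be the number of items behind $a$ after item $i$ is inserted. Then $Z_a=V'_a$. Given $Z_{i-1}=j$, item $i$ lands ahead of $a$ with probability $q^{j+1}$, and otherwise $Z_i=j+1$. The final displacement of $a$ is therefore

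$$\varepsilon=-V'_a+\sum_{j\ge V'_a}G_j,$$

where the $G_j$ are independent geometric variables with means $q^{j+1}/(1-q^{j+1})$, independent of $V'_a$.

*Part 1.* In the original process, the tail bound following (1) shows that item $i$ lands ahead of $a$ with probability at most $4q^{(i-a)/2}$. Outside a negligible event, the displacement is thus determined by $V'_a,\dots,V'_{a+2R}$. This proves the claim about independent copies.

For fixed $\theta$, the same estimates show that $\varepsilon$ is the limit in law of the displacement of the middle item as the number of items grows. It is therefore symmetric and satisfies the tail bound.

As $\theta\to0$, $\theta V'_a$ tends to a standard exponential variable. Conditionally on $\theta V'_a\to x>0$, the variable $\theta\sum_{j\ge V'_a}G_j$ has variance $O(\theta)$ and mean tending to

$$\int_x^\infty\frac{dt}{e^t-1}=-\log(1-e^{-x}).$$

So $\theta\varepsilon$ tends to $\log(Y/(1-Y))$ with $Y$ uniform on $(0,1)$, which is the standard logistic law. The tail bound gives convergence of moments. The logistic law has positive variance and excess kurtosis $6/5$, which gives the stated cumulants.

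*Part 2.* If $b<a$, then $V'_b$ does not affect $\pi(a)=n-Z_n$. Let $b>a$, and condition on $Z_{b-1}=j$. Two independent copies of $V'_b$ give different values of $Z_b$ with probability $2q^{j+1}(1-q^{j+1})$. In that event, the difference between the two processes is non-decreasing, and its limit has mean $1+EG_j=1/(1-q^{j+1})$.

The expected change in $\pi(a)$ is thus at most 2, plus a negligible error. Reversing positions and labels gives the statement for $V_b$. □

## Appendix B

**Proof of Lemma 7** Choose continuity points $u_1<u_2<u_3$ of $w$ in $(0,1)$ with values $w_1<w_2<w_3$, and call this point $u^*$. Since $W$ is differentiable at each $u_i$, the field $c$ is differentiable at $u^*$. Direct differentiation gives $\partial_1c_3=\partial_3c_1=0$ and

$$\partial_2c_1-\partial_1c_2=\frac{w_2-w_1}{u_2-u_1},\qquad \partial_3c_2-\partial_2c_3=\frac{w_3-w_2}{u_3-u_2}.$$

As $c_1,c_3>0$ at $u^*$,

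$$c\cdot\operatorname{curl}c=-c_1\frac{w_3-w_2}{u_3-u_2}-c_3\frac{w_2-w_1}{u_2-u_1}<0. \tag{12}$$

Let the two columns of a matrix $B$ span the plane orthogonal to $c(u^*)$, and choose $b_0$ with $c(u^*)\cdot b_0=1$. Split $B^{\mathsf T}Dc(u^*)B$ into its symmetric part $S$ and its antisymmetric part $A$. By (12), $A\ne0$.

Put $Z(\alpha)=(\cos\alpha,\sin\alpha)^{\mathsf T}$ and

$$\Gamma_0(\alpha)=u^*+\delta BZ-\tfrac12\delta^2(Z^{\mathsf T}SZ)\,b_0 .$$

Uniformly in $\alpha$, as $\delta\to0$,

$$c(\Gamma_0)\cdot\Gamma_0'=\delta^2Z'^{\mathsf T}(S+A)Z-\delta^2Z'^{\mathsf T}SZ+o(\delta^2)=\delta^2Z'^{\mathsf T}AZ+o(\delta^2).$$

The number $Z'^{\mathsf T}AZ$ is non-zero and independent of $\alpha$. Fix a small $\delta$, orient the curve so that $c(\Gamma_0)\cdot\Gamma_0'<0$, and rescale its period to 1.

Approximate the curve and its derivative uniformly by a rational polygon $\Gamma$. Since $c$ is continuous, $-c(u)\cdot\Gamma'(\alpha)$ is bounded below by a positive constant for all $u$ in a fixed neighborhood of $\Gamma(\alpha)$. Every sufficiently small $\rho$ now has the required property. □
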